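# On polytopes with few vertices and nondegenerate multi-row Gomory cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zambelli showed that every minimal cut from $q$ rows of a simplex tableau is generated by a maximal lattice-free polyhedron with the fractional vertex in its interior. His construction keeps every facet of a polyhedron spanned by the $k$ nonbasic columns. In this note we show that, for $q\le k\le 17q/16-1$, no facet can be saved in the worst case. This holds for every spanning configuration of columns with positive cut coefficients, after a suitable change of lattice, and it determines exactly how many facets are needed in that range. The reason is a universality theorem: every $q$-dimensional polytope with at most $17q/16$ vertices is affinely equivalent to a maximal lattice-free polytope.

&nbsp;

Multi-row cutting planes are computed from lattice-free polyhedra, and the standard formula for a cut coefficient has one term for each facet. The number of facets needed has been studied as a function of the number of rows, by Basu et al. [4] for two rows and by Averkov, Basu and Paat [3] in general. Here we also take into account the number of columns.

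We work with the model of Andersen et al. [1] and Borozan and Cornuéjols [7],

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^q,\qquad s\in\mathbb R^k_+. \tag{1}$$

Throughout, $f\in\mathbb Q^q\setminus\mathbb Z^q$ and the columns $r^1,\dots,r^k\in\mathbb Q^q$ span $\mathbb R^q$. The convex hull of the feasible vectors $s$ is denoted by $R_f(r^1,\dots,r^k)$. A valid inequality $\alpha^\top s\ge1$, with $\alpha\in\mathbb Q^k_+$, is *minimal* if none of its coefficients can be decreased.

A function $\psi:\mathbb Q^q\to\mathbb R\cup\{+\infty\}$ is *valid* if $\sum_j\psi(r^j)s_j\ge1$ is satisfied by the solutions of (1) for every choice of the columns. It is *minimal* if no other valid function lies below it, and *nondegenerate* if it is finite. It *generates* $\alpha^\top s\ge1$ if $\psi(r^j)=\alpha_j$ for all $j$. We say that $\psi$ has at most $m$ *pieces* if $\psi(r)=\max_{i\le m}a^ir$ for some row vectors $a^1,\dots,a^m$. Such a function is valid exactly when $\psi(x-f)\ge1$ for all $x\in\mathbb Z^q$.

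A convex set is *lattice-free* if its interior contains no integral point. By a theorem of Lovász [9, 5], a full-dimensional lattice-free convex set is maximal if and only if it is a polyhedron with an integral point in the relative interior of each facet, and it then has at most $2^q$ facets. The nondegenerate minimal valid functions are the functions $\max_i a^ir$ for which $\{x\mid a^i(x-f)\le1\text{ for all }i\}$ is maximal lattice-free [7, 5].

Zambelli [12] proved that every minimal inequality is generated by a nondegenerate minimal valid function. Let $\nu(\alpha)$ be the least number of pieces of such a function, and let $N(q,k)$ be the largest value of $\nu(\alpha)$ over all instances with $q$ rows and $k$ columns. His proof contains a bound on these numbers. It starts from the polyhedron

$$P_\alpha=\Big\{\sum_{j=1}^k r^js_j\ \Big|\ s\ge0,\ \alpha^\top s\le1\Big\},$$

describes $f+P_\alpha$ by integral inequalities, and adds one to the right-hand side of those that are tight at $f$. The result is lattice-free and has $f$ in its interior.

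To make this set maximal, raise each right-hand side in turn to the least value taken at an integral point that satisfies the other inequalities strictly. If there is no such point, delete the inequality. The final set contains $f+P_\alpha$, so its function generates the cut by the minimality of $\alpha$. Therefore

$$\nu(\alpha)\ \le\ \text{number of facets of }P_\alpha\ \le\ \Phi(q,k+1), \tag{2}$$

where

$$\Phi(q,q+t)=\binom{\lfloor q/2\rfloor+t}{t}+\binom{\lceil q/2\rceil+t-1}{t}.$$

Indeed, by McMullen's Upper Bound Theorem [10], $\Phi(q,n)$ is the largest number of facets of a $q$-polytope with at most $n$ vertices, and cyclic polytopes attain it. (If some $\alpha_j$ is zero, $P_\alpha$ is a limit of such polytopes, and the number of facets cannot increase in the limit.)

For $k\ge2q$, the lattice-free cross-polytope shows that $N(q,k)=2^q$. For fewer columns, the best earlier construction we know is the coproduct of Averkov and Basu [2]. Applied to $t$ simplices of dimension $q/t$, it gives a maximal lattice-free polytope with $q+t$ vertices and $(q/t+1)^t$ facets. This is exponentially far from (2): for $q=16t$ it gives $17^t$ facets, while $\Phi(q,q+t)>23^t$ for large $t$.

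There is also a reason to suspect that (2) is wasteful. Every facet of a maximal lattice-free set must pass through an integral point, and an affine image of $P_\alpha$ has only $q^2+q$ parameters with which to meet exponentially many such conditions.

We prove that the conditions can nevertheless be met, for every polytope with at most $17q/16$ vertices (Theorem 1). It follows that, for $q\le k\le17q/16-1$, every affine type of bounded $P_\alpha$ occurs with equality in the first inequality of (2), and $N(q,k)=\Phi(q,k+1)$ (Theorem 2). The facets through $f$ are the ones that make $f+P_\alpha$ degenerate. For $k\le17(q-1)/16$, the pieces they require can be indispensable even for approximating an irredundant inequality within any factor (Theorem 3).

Several of the tools are known. Squares of polynomials are used as in the proof that cyclic polytopes are neighborly [13]. Storing a table by the Chinese remainder theorem goes back to Gödel's $\beta$-function. Nguyen and Pak [11] encode finite sets with logarithmically many integer variables, whereas we must also keep the number of inequalities small. Maximal lattice-free simplices whose integral points lie in a hyperplane appear in Basu, Hildebrand and Molinaro [6]. Counting facets by midpoints is the hiding set argument of Kaibel and Weltge [8].

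By an *affine lattice* in $\mathbb R^q$ we mean the image of $\mathbb Z^q$ under an invertible affine map.

**Theorem 1** *Let $P\subset\mathbb R^q$ be a $q$-dimensional polytope with at most $17q/16$ vertices. Then $P$ is affinely equivalent to a maximal lattice-free polytope. More precisely, let any set of facets of $P$ be marked. There exist an affine lattice $\Lambda$, rational if $P$ is rational, and a point $x^F\in\Lambda$ for each facet $F$, such that*

*(i) every point of $\Lambda\cap P$ is in the relative interior of an unmarked facet;*

*(ii) $x^F$ is in the relative interior of $F$ whenever $F$ is unmarked;*

*(iii) $(x^F+x^G)/2$ is in the interior of $P$ whenever $F\ne G$.*

*Proof.* The first assertion follows from (i), (ii) and Lovász's theorem, by marking no facet and mapping $\Lambda$ onto $\mathbb Z^q$.

Let $v^1,\dots,v^n$ be the vertices of $P$, where $n=q+t$. Put $u=\lfloor q/2\rfloor$ and $h=u-t$. Then $t\ge1$, $u\ge8t$, and each facet misses at most $t$ vertices. The points $x^F$ will have the form $(1-\delta)c+\delta p$. The point $c$ lies in a simplex face of $P$ and names a facet, the point $p$ lies in an affine space that meets every facet, and congruences tie $p$ to $c$.

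We first find the simplex face. If every facet of a polytope misses exactly one vertex, then no vertex is in the affine hull of the others, and the polytope is a simplex. Hence a face of dimension $d$ with $d+e$ vertices, $e\ge2$, has a facet with at most $(d-1)+(e-1)$ vertices. Starting from $P$, we reach in at most $t-1$ steps a simplex of dimension at least $q-t+1$. So $P$ has a simplex face $J$ with exactly $2h$ vertices.

Say these are $v^1,\dots,v^{2h}$, and translate $P$ so that $v^1=0$. Let $L$ be the linear span of $J$, and put

$$I=\{2h+1,\dots,n\},\qquad C=L+\operatorname{cone}\{v^i\mid i\in I\}.$$

Then $P\subseteq C$, $P\cap L=J$, and $|I|\le3t+1\le2h$.

Next we construct an affine map $p:\mathbb R^{2t}\to\mathbb R^q$, rational if $P$ is, with the following properties.

(a) If $p(y)-p(y')\in L$, then $y=y'$.

(b) The set $\{y\mid p(y)\in C\}$ is bounded.

(c) For each facet $F$ there is $\bar y^F\in\mathbb Q^{2t}$ with $p(\bar y^F)$ in the relative interior of $F$.

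Let $V$ be the space of real polynomials in one variable of degree at most $2t$. For parameters $\beta,\tau\in\mathbb R^n$ and $g\in V$, define

$$T(g)=\sum_{j=1}^n\beta_j\,g(\tau_j)\,v^j,\qquad \mu(g)=\sum_{j=1}^n\beta_j\,g(\tau_j).$$

Modulo $L$, the map $T$ depends only on the parameters indexed by $I$, which we choose first. Let $\tau_i=i$ for $i\in I$. The vectors $v^i$, $i\in I$, span $\mathbb R^q/L$, which has dimension $q-2h+1\ge2t+1$. Pick $2t+1$ of them that are linearly independent modulo $L$. If $\beta_i$ is one for these indices and zero on the rest of $I$, then $T(g)\in L$ forces $g$ to have $2t+1$ roots. Thus $T$ is injective modulo $L$. Injectivity is preserved by small perturbations, so we can fix positive rational $\beta_i$, $i\in I$, for which it holds.

The closed cone $K=\{g\in V\mid T(g)\in C\}$ is now determined. Since $J$ is a face, there is a linear function $\varphi$ that vanishes on $L$ and satisfies $\varphi(v^i)>1$ for $i\in I$. For $g\in K\setminus\{0\}$ we have $T(g)\in C\setminus L$, and so $\varphi(T(g))>0$. Set provisionally

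$$\tau_j=\tau_{2h+j},\qquad \beta_j=\beta_{2h+j}\big(\varphi(v^{2h+j})-1\big)\qquad (1\le j\le|I|),$$

and $\tau_j=\beta_j=0$ for $|I|<j\le2h$. With these values $\mu=\varphi\circ T$, so $\mu$ is positive on the compact set of unit vectors of $K$. Perturb the parameters with $j\le2h$ so that this remains true, all $\beta_j$ are positive rationals, and all $\tau_j$ are distinct rationals. The cone $K$ does not change, hence $\{g\in K\mid\mu(g)=1\}$ is bounded.

Let $y\mapsto g_y$ be a rational affine bijection from $\mathbb R^{2t}$ onto $\{g\in V\mid\mu(g)=1\}$, and let $p(y)=T(g_y)$. Properties (a) and (b) hold. Given a facet $F$, the polynomial

$$g(X)=\prod_{j:\ v^j\notin F}(X-\tau_j)^2$$

is rational and belongs to $V$. The point $T(g/\mu(g))$ is a convex combination of the vertices of $F$ with all weights positive. This proves (c).

We now assign to each facet a target and a name. Let $\bar y$ be the average of the points $\bar y^F$. The point $p(\bar y)$ and the midpoints $(p(\bar y^F)+p(\bar y^G))/2$, $F\neq G$, lie in $P$ and on no facet, so they are interior points. Define the targets by

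$$y^F=\bar y^F\ \text{ if $F$ is unmarked},\qquad y^F=\bar y^F+\eta(\bar y^F-\bar y)\ \text{ if $F$ is marked},$$

where $\eta>0$ is rational and so small that all midpoints $(p(y^F)+p(y^G))/2$, $F\ne G$, are still interior. If $F$ is marked, $p(y^F)$ violates the inequality that defines $F$. After rescaling the variable $y$, we may assume that every $y^F$ is integral. By (b), the set $Y=\{y\in\mathbb Z^{2t}\mid p(y)\in C\}$ is finite.

The names are taken from the family $\mathcal S$ of subsets of $\{1,\dots,h\}$ with $3t$ elements. The number of facets of $P$ is at most

$$\Phi(q,q+t)\le2\binom{u+t}{t}\le\binom{u-2t}{3t}. \tag{3}$$

To check the last inequality for $u=8t$, use $t!\ge t^te^{1-t}$ and $\binom{2l+2}{l+1}\ge3\binom{2l}{l}$ for $l\ge1$, which give

$$2\binom{9t}{t}\le18\,(9e)^{t-1}\le20\cdot27^{t-1}\le\binom{6t}{3t}.$$

Increasing $u$ by one multiplies $\binom{u+t}{t}$ by $1+t/(u+1)$, and $\binom{u-2t}{3t}$ by the larger factor $1+3t/(u+1-5t)$. So (3) holds for all $u\ge8t$.

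Each facet contains both $v^i$ and $v^{h+i}$ for at least $h-t=u-2t$ indices $i\le h$. By (3) we can choose, one facet at a time, distinct sets $S_F\in\mathcal S$ such that

$$v^i,\ v^{h+i}\in F\qquad\text{for all }i\in S_F. \tag{4}$$

For $S\in\mathcal S$, let $y^S=y^F$ if $S=S_F$. If $S$ is not the name of a facet, let $y^S$ be any point of $\mathbb Z^{2t}\setminus Y$.

We store the table $S\mapsto y^S$ in a system of congruences. For $S\in\mathcal S$ and $l=1,\dots,2t$, choose distinct primes $\pi_{S,l}$ with $\pi_{S,l}>|y_l-y^S_l|$ for all $y\in Y$. Let $M$ be their product. Let $\Gamma$ be the set of all $(\sigma,z,y)\in\mathbb Z^h\times\mathbb Z^h\times\mathbb Z^{2t}$ such that

$$\sum_{i=1}^h\sigma_i=3t,\qquad y_l+\sum_{i\notin S}z_i\equiv y^S_l\pmod{\pi_{S,l}}\quad\text{for all }S,\ l. \tag{5}$$

This set has two properties.

(d) For each facet $F$ there is $(\sigma,z,y^F)\in\Gamma$ such that $\sigma$ is the incidence vector of $S_F$ and $0\le z\le M\sigma$.

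(e) If $(\sigma,z,y)\in\Gamma$, $0\le z\le M\sigma$ and $y\in Y$, then there is a facet $F$ such that $y=y^F$ and $\sigma,z$ vanish outside $S_F$.

For (d), set $z_i=0$ outside $S_F$, so that the congruences indexed by $S_F$ hold. For every other $S\in\mathcal S$ pick an index $i(S)\in S_F\setminus S$. Modulo $\pi_{S,l}$, require $z_{i(S)}\equiv y^S_l-y^F_l$, and $z_i\equiv0$ for the other $i\in S_F$. These requirements imply the remaining congruences in (5). Each $z_i$, $i\in S_F$, is given at most one residue for each prime, so the Chinese remainder theorem provides a solution with $0\le z_i<M$.

For (e), note that $\sigma$ is a nonnegative integral vector with sum $3t$. Hence it vanishes outside some $S\in\mathcal S$, and so does $z$. Then (5) gives $y_l\equiv y^S_l\pmod{\pi_{S,l}}$ for every $l$, and $y=y^S$ by the size of the primes. Since $y\in Y$, the set $S$ is the name of a facet.

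It remains to place $\Gamma$ in $\mathbb R^q$. For real $(\sigma,z)$ with $\sum_i\sigma_i=3t$, let

$$c(\sigma,z)=\frac1{3tM}\sum_{i=1}^h\big(z_iv^i+(M\sigma_i-z_i)v^{h+i}\big).$$

The coefficients add up to one, so they are barycentric coordinates with respect to $J$. Thus $c$ is an affine bijection onto $L$, and $c(\sigma,z)\in J$ if and only if $0\le z\le M\sigma$. The values of $c$ at integral points form a translate of a lattice in $L$. Since $P$ is compact and $P\cap L=J$, those outside $J$ have distance at least some $\gamma>0$ from $P$. Fix a rational $0<\delta<1$ such that

$$\frac{\delta}{1-\delta}\,\|x-p(y)\|<\gamma\qquad\text{for all }x\in P,\ y\in Y.$$

Let $\Lambda_0$ be the image of $\Gamma$ under the affine map

$$(\sigma,z,y)\mapsto(1-\delta)\,c(\sigma,z)+\delta\,p(y).$$

By (a), this map is injective on the real affine space $\sum_i\sigma_i=3t$. The set $\Gamma$ is nonempty and is a coset of a group of integral vectors. Hence $\Lambda_0$ is a translate of a discrete subgroup of $\mathbb R^q$.

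Let $x^F$ be the image of the point in (d). By (4), $x^F=(1-\delta)c+\delta p(y^F)$ with $c\in F$. So (ii) and (iii) follow from the choice of the targets.

To prove (i) for $\Lambda_0$, let $x\in P$ be the image of $(\sigma,z,y)\in\Gamma$, and write $c=c(\sigma,z)$. Then $\delta p(y)=x-(1-\delta)c\in C$, so $y\in Y$. Moreover

$$\|c-x\|=\frac{\delta}{1-\delta}\|x-p(y)\|<\gamma,$$

so $c\in J$. By (e) and (4), there is a facet $F$ with $c\in F$ and $y=y^F$. If $F$ were marked, $x$ would violate the inequality that defines $F$. Hence $F$ is unmarked, and $x$ is in its relative interior.

Finally, the affine hull of $\Lambda_0$ meets $P$ by (iii). Take an orthogonal basis of the space of vectors orthogonal to this hull, rational if $P$ is, with each vector longer than the diameter of $P$. Add all integral combinations of these vectors to $\Lambda_0$. This gives an affine lattice $\Lambda$ with $\Lambda\cap P=\Lambda_0\cap P$. $\square$

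We return to cuts. If $\alpha>0$ defines a minimal inequality, then each $r^j/\alpha_j$ lies on a facet of $P_\alpha$ that does not contain the origin. Otherwise $r^j$ would be a conic combination of the columns with cost less than $\alpha_j$, and $\alpha_j$ could be decreased. Thus the assumption on $\alpha$ in the next theorem covers every minimal inequality with positive coefficients.

**Theorem 2** *Let $q\le k\le17q/16-1$. Let $r^1,\dots,r^k\in\mathbb Q^q$ span $\mathbb R^q$, and let $\alpha\in\mathbb Q^k$ be positive and such that each $r^j/\alpha_j$ lies on a facet of $P_\alpha$ not containing the origin. There exist $f\in\mathbb Q^q\setminus\mathbb Z^q$ and a nonsingular rational matrix $U$ such that $\alpha^\top s\ge1$ is a minimal valid inequality for $R_f(Ur^1,\dots,Ur^k)$, and $\nu(\alpha)$ equals the number of facets of $P_\alpha$. In particular,*

$$N(q,k)=\Phi(q,k+1).$$

*Proof.* Apply Theorem 1 to $P_\alpha$, marking the facets that contain the origin. By (i), $0\notin\Lambda$. Let $x\mapsto f+Ux$ be a rational affine map that sends $\Lambda$ onto $\mathbb Z^q$. Then $f\notin\mathbb Z^q$, and $s\ge0$ is feasible exactly when $\sum_jr^js_j\in\Lambda$.

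If $s\ge0$ and $\alpha^\top s<1$, then $\sum_jr^js_j$ lies in $P_\alpha$ and on no unmarked facet. By (i), $s$ is infeasible. So the inequality is valid.

Given $j$, take an unmarked facet $F$ containing $r^j/\alpha_j$. By (ii), $x^F$ is a convex combination, with positive weights, of all the points $r^i/\alpha_i$ in $F$. This yields a feasible $s$ with $\alpha^\top s=1$ and $s_j>0$. So the inequality is minimal.

Let $\psi(r)=\max_ia^ir$ be a valid function with $\psi(Ur^j)=\alpha_j$ for all $j$. Then $a^iUx\le1$ on $P_\alpha$, and hence $a^iUx<1$ in its interior. By validity, each facet $F$ has an index $i$ with $a^iUx^F\ge1$. By (iii), no two facets share such an index. Thus $\psi$ has at least as many pieces as $P_\alpha$ has facets, and (2) gives equality for $\nu(\alpha)$.

For the last assertion, let $0,r^1,\dots,r^k$ be the vertices of a rational cyclic polytope, and let $\alpha=(1,\dots,1)$. $\square$

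The last theorem concerns the case where $P_\alpha$ is a pyramid with apex at the origin. The cut is then generated by a very simple degenerate function, linear on the cone of the columns and $+\infty$ elsewhere. The device of placing $f$ close to a lattice hyperplane is borrowed from [4, 3]. Theorem 1 allows us to prescribe the cone.

**Theorem 3** *Let $D\subset\mathbb R^q$ be a full-dimensional pointed rational cone with $m$ facets and $k\le17(q-1)/16$ extreme rays, and let $\varepsilon>0$. There is an instance of (1) whose $k$ columns generate a cone linearly isomorphic to $D$, and such that*

*(i) $\sum_js_j\ge1$ defines a facet of $R_f(r^1,\dots,r^k)$, and $\nu(1,\dots,1)=m+1$;*

*(ii) the point $(\varepsilon,\dots,\varepsilon)$ satisfies every cut generated by a valid function with at most $m$ pieces.*

*Proof.* The cone $D$ is a cone over a rational polytope $Q\subset\mathbb R^{q-1}$ with $m$ facets and vertices $w^1,\dots,w^k$. Apply Theorem 1 to $Q$ with all facets marked. After a rational affine map, $Q$ contains no integral point, and there are $x^1,\dots,x^m\in\mathbb Z^{q-1}$ whose pairwise midpoints lie in $Q$.

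Fix a rational interior point $w$ of $Q$, and $0<\theta<1$ such that $w+\theta(x^i-w)\in Q$ for all $i$. For a small rational $0<\delta<1$, let

$$\lambda=\frac{\delta}{1+\delta},\qquad f=(w,-\delta),\qquad r^j=\frac{(w^j,0)-f}{\lambda}.$$

We take $\delta$ so small that $\lambda<\theta\min\{1,\varepsilon\}$ and that $Q'=w+(Q-w)/\lambda$ has $q$ affinely independent integral points in its interior.

A solution of (1) has $x_q=-\delta+(1+\delta)\sum_js_j>-1$. If $x_q=0$, then $x\in Q\times\{0\}$, which is impossible. Hence $x_q\ge1$, that is, $\sum_js_j\ge1$.

The map $s\mapsto f+\sum_jr^js_j$ sends the hyperplane $\sum_js_j=1$ onto the hyperplane $x_q=1$, and its nonnegative part onto $Q'\times\{1\}$. The fiber over each of the $q$ integral points above contains a positive vector, so it is the affine hull of its feasible points. These $q$ fibers affinely span the hyperplane $\sum_js_j=1$. So the inequality defines a facet and is minimal. The corresponding polytope $P_\alpha$ is a pyramid with $m+1$ facets, hence $\nu(1,\dots,1)\le m+1$ by (2).

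Now let $\psi(r)=\max_{i\le m}a^ir$ be valid. Then $\psi\ge0$ on $\mathbb Q^q$, because $\psi(r)<0$ would give $\psi(x-f)<1$ at a large integral multiple $x$ of $r$. We claim that

$$\max_j\psi(r^j)\ge\theta/\lambda.$$

Suppose not. Then the affine functions $\ell_i(x)=a^i((x,0)-f)$ are smaller than $\theta$ on $Q$. At each of $x^1,\dots,x^m$ one of them is at least one. No function serves two of these points, since their midpoint is in $Q$. After renumbering, $\ell_i(x^i)\ge1$ for $i=1,\dots,m$, and so

$$\theta>\ell_i\big(w+\theta(x^i-w)\big)\ge(1-\theta)\ell_i(w)+\theta.$$

Thus $\ell_i(w)<0$ for every $i$. This means $\psi((w,0)-f)<0$, a contradiction.

Since $\theta/\lambda>1$, the claim shows that $\psi$ does not generate $\sum_js_j\ge1$, which completes (i). Since $\theta/\lambda>1/\varepsilon$ and $\psi\ge0$, it also gives (ii). $\square$

Taking $Q$ cyclic gives $m=\Phi(q-1,k)$. Counting the vertex-facet incidences of a cyclic polytope shows that $\Phi(q-1,k)\ge\frac{q}{k+1}\Phi(q,k+1)$. Hence, for $q\le k\le17(q-1)/16$, functions with at most $\frac{16}{17}N(q,k)$ pieces do not approximate $R_f(r^1,\dots,r^k)$ within any factor depending only on $q$ and $k$.

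Theorem 1 does not require rationality. By taking repeated pyramids, it shows that every polytope is affinely equivalent to a face of a maximal lattice-free polytope. For example, Perles' 8-polytope with 12 vertices has no rational realization [13]. It gives a maximal lattice-free polytope in $\mathbb R^{64}$ that is not combinatorially equivalent to any rational polytope.

The constant $17/16$ has not been optimized. It cannot be replaced by any $\kappa>3/2$, because $\Phi(q,\lfloor\kappa q\rfloor)>2^q$ for large $q$. So the linear range of Theorem 1 is best possible up to the constant. We leave open the best constant, and the value of $N(q,k)$ between the range of Theorem 2 and $k=2q$. The numbers in our construction are very large, and we make no claim about instances of polynomial encoding size.

## References

[1] K. Andersen, Q. Louveaux, R. Weismantel, L.A. Wolsey, Inequalities from two rows of a simplex tableau, *Proceedings of IPCO XII* (2007), 1-15.

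[2] G. Averkov, A. Basu, Lifting properties of maximal lattice-free polyhedra, *Mathematical Programming* **154** (2015), 81-111.

[3] G. Averkov, A. Basu, J. Paat, Approximation of corner polyhedra with families of intersection cuts, *SIAM Journal on Optimization* **28** (2018), 904-929.

[4] A. Basu, P. Bonami, G. Cornuéjols, F. Margot, On the relative strength of split, triangle and quadrilateral cuts, *Mathematical Programming* **126** (2011), 281-314.

[5] A. Basu, M. Conforti, G. Cornuéjols, G. Zambelli, Maximal lattice-free convex sets in linear subspaces, *Mathematics of Operations Research* **35** (2010), 704-720.

[6] A. Basu, R. Hildebrand, M. Molinaro, Minimal cut-generating functions are nearly extreme, *Mathematical Programming* **172** (2018), 329-349.

[7] V. Borozan, G. Cornuéjols, Minimal valid inequalities for integer constraints, *Mathematics of Operations Research* **34** (2009), 538-546.

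[8] V. Kaibel, S. Weltge, Lower bounds on the sizes of integer programs without additional variables, *Mathematical Programming* **154** (2015), 407-425.

[9] L. Lovász, Geometry of numbers and integer programming, *Mathematical Programming: Recent Developments and Applications* (M. Iri, K. Tanabe Eds.), Kluwer (1989), 177-201.

[10] P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* **17** (1970), 179-184.

[11] D. Nguyen, I. Pak, The computational complexity of integer programming with alternations, arXiv:1702.08662 (2017).

[12] G. Zambelli, On degenerate multi-row Gomory cuts, *Operations Research Letters* **37** (2009), 21-22.

[13] G.M. Ziegler, *Lectures on Polytopes*, Springer (1995).
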